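\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\rank}{rank}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\sphs}{\mathcal{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A Direct Proof of Generic Finite Convergence\\ on the Product of Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

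\begin{abstract}
We give a short proof of a theorem of Halaseh, Magron and Skomra [arXiv:2512.11119]: for a generic multihomogeneous objective on a product of spheres, the moment-SOS hierarchy is exact at a finite order, and its optimizers satisfy flat truncation. The original proof combines Morse theory with a general finite convergence theorem of Huang, Nie and Yuan. We use neither. We perturb an arbitrary objective by a rank one term at one of its minimizers, and assemble an exact certificate from strictly positive polynomials by explicit identities. The only results quoted are Putinar's Positivstellensatz and the Tarski--Seidenberg theorem.
\end{abstract}

\section{Introduction}\label{intro}

Let $n_1,\dots,n_m\geq 2$, and let $\bx=(\bx_1,\dots,\bx_m)$ consist of $m$ blocks of variables, where $\bx_i$ has length $n_i$. For $f\in\R[\bx]$, we consider the problem
\begin{equation}\label{POP}
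f_{\min}=\min\{f(\bx)\;|\;\bx\in\sphs\},\qquad
\sphs=\sph^{n_1-1}\times\dots\times\sph^{n_m-1}.
\tag{POP}
\end{equation}
We write $\R[\bx]_{=(d_1,\dots,d_m)}$ for the space of polynomials which are homogeneous of degree $d_i$ in $\bx_i$ for each $i\in[m]$, and call its elements \textit{multihomogeneous}. The multilinear case of \eqref{POP} amounts to best rank one tensor approximation \cite{NW14}.

The moment-SOS hierarchy \cite{Las01}, recalled in Subsection \ref{hierarchy_sec}, computes lower bounds $f^k_{\sos}\leq f^k_{\mom}$ on $f_{\min}$ by semidefinite programming. Halaseh, Magron and Skomra proved that these bounds generically reach $f_{\min}$, and that a rank test detects this. The purpose of this paper is to give a simpler proof of their theorem.

\begin{thm}[{\cite[Theorem 1.1 and Remark 1.2]{HMS25}}]\label{main}
Let $d_1,\dots,d_m\geq1$, and let $V$ be $\R[\bx]_{=(d_1,\dots,d_m)}$ or any finite dimensional space of polynomials containing it. For generic $f\in V$, the following hold for \eqref{POP} at every sufficiently large order $k$:
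\begin{enumerate}
\item $f^k_{\sos}=f^k_{\mom}=f_{\min}$, and both relaxations attain this value;
\item every optimizer of the moment relaxation satisfies flat truncation.
\end{enumerate}
\end{thm}

Here \textit{generic} means outside the zero set of a nonzero polynomial function on $V$. In particular, the exceptions have Lebesgue measure zero.

\begin{rmk}
The condition $d_i\geq1$ is also in force in \cite{HMS25}, see Lemma 4.2 there. A block with $d_i=0$ does not occur in a multihomogeneous $f$, so the first assertion carries over by ignoring that block. Evaluation at any minimizer is then an optimizer satisfying flat truncation.
\end{rmk}

The idea of the proof is as follows. Take \emph{any} $g\in V$, any minimizer $\bp$ of $g$ on $\sphs$, and any $\delta>0$, and form
\begin{equation}\label{perturb}
f=g-\delta w_{\bp},\qquad\text{where}\quad
w_{\bp}(\bx)=\prod_{i=1}^m\langle\bp_i,\bx_i\rangle^{d_i}\in V.
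\end{equation}
Such polynomials form a dense semialgebraic subset of $V$, so a generic $f$ is one of them. They come with the decomposition
\[
f-f(\bp)=\big(g-g(\bp)\big)+\delta(1-w_{\bp}).
\]
On $\sphs$, the first summand is nonnegative and the second is an explicit sum of squares. We show that the second summand, however small $\delta$ is, makes the total a sum of squares on $\sphs$.

\subsection*{Related Works}

For a single sphere, generic finite convergence is due to Huang \cite{Hua23}. The proof of Theorem \ref{main} in \cite{HMS25} has two parts. First, a parametric form of Sard's theorem shows that the critical points of a generic objective are nondegenerate; for singular vector tuples of tensors, see also Hu \cite{Hu21}. Second, the certificate and flat truncation are obtained by quoting a theorem of Huang, Nie and Yuan \cite{HNY24}. That theorem extends work of Nie \cite{Nie14}, and goes back to Marshall's boundary Hessian theorem \cite{Mar06} and Scheiderer's local-global principle \cite{Sch05}. We replace both parts by direct arguments.

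Other routes to certificates at nondegenerate zeros are known. Burgdorf, Scheiderer and Schweighofer \cite{BSS12} use pure states on ideals. Closest to our approach is a recent preprint of Huang \cite{Hua26}, which assumes the classical optimality conditions and bounds the order of convergence for general constraints. It uses Hermite interpolation, a polynomial cutoff, a positive definite matrix representation, and the matrix Positivstellensatz. The statement of our Lemma \ref{point_lem} is a special case of these general results. Our contribution there is the proof, in which the single identity \eqref{key} reduces it to the scalar theorem of Putinar. The sign symmetries of the problem, which produce several minimizers, are then handled by averaging.

Several ingredients are borrowed. Cutoffs of the form $(1-\rho)^\nu$ appear in \cite{Schw05} and \cite{Hua26}. Passing from density to genericity through semialgebraicity is standard, and Bolte, Daniilidis and Lewis \cite{BDL09} use it to obtain generic quadratic growth. The identities in Lemma \ref{rankone_lem} are the usual ones for bounding monomials by sums of squares, and Lemma \ref{flat_lem} is an easy instance of the kernel argument for flat truncation, see \cite{Nie13}.

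\subsection*{Outline}

Section \ref{prelim} fixes notation and states the two quoted theorems. Section \ref{sos_sec} shows that a small quadratic term turns any nonnegative polynomial on $\sphs$ into a sum of squares. Section \ref{main_sec} deduces Theorem \ref{main}, and Section \ref{further} records what the argument leaves aside.

\section{Preliminaries}\label{prelim}

\subsection{The Moment-SOS Hierarchy}\label{hierarchy_sec}

Let $(s)$ be the ideal generated by the polynomials $s_i=1-\|\bx_i\|^2$, and write $\equiv$ for congruence modulo $(s)$. With $\Sigma[\bx]$ the cone of sums of squares, set
\[
\Q=(s)+\Sigma[\bx].
\]
This set is closed under sums and products, and membership in it depends only on the class modulo $(s)$. It is the increasing union of the sets
\[
\Q_k=\Big\{\sum_i r_is_i+\sum_j q_j^2\;\Big|\;
r_i\in\R[\bx]_{2k-2},\; q_j\in\R[\bx]_k\Big\},
\]
where $\R[\bx]_k$ denotes the polynomials of degree at most $k$.

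We identify a truncated moment sequence with a linear functional $L$ on $\R[\bx]_{2k}$. For $t\leq k$, its \textit{moment matrix} $M_t(L)$ is the matrix of the bilinear form $(q,q')\mapsto L(qq')$ on $\R[\bx]_t$. We call $L$ \textit{feasible at order $k$} if $L(1)=1$, $M_k(L)\succeq0$, and $L(rs_i)=0$ for all $i\in[m]$ and $r\in\R[\bx]_{2k-2}$. For $2k\geq\max\{2,\deg f\}$, the two relaxations of \eqref{POP} are
\begin{align*}
f^k_{\sos}&=\sup\{\lambda\;|\;f-\lambda\in\Q_k\},\\
f^k_{\mom}&=\inf\{L(f)\;|\;L\text{ is feasible at order }k\}.
\end{align*}
Feasible functionals are nonnegative on $\Q_k$, and evaluation at a point of $\sphs$ is feasible. Hence
\begin{equation}\label{weak}
f^k_{\sos}\leq f^k_{\mom}\leq f_{\min}.
\end{equation}

\begin{defn}
An optimizer $L$ at order $k$ satisfies \textit{flat truncation} if $\rank M_{t-1}(L)=\rank M_t(L)$ for some integer $t$ with $\max\{1,\lceil\deg(f)/2\rceil\}\leq t\leq k$.
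\end{defn}

\subsection{Two Classical Theorems}

Since $m-\|\bx\|^2\in(s)$, the quadratic module $\Q$ is archimedean, and Putinar's Positivstellensatz reads as follows.

\begin{thm}[\cite{Put93}]\label{putinar}
Every polynomial which is strictly positive on $\sphs$ belongs to $\Q$.
\end{thm}

\begin{thm}[{Tarski--Seidenberg, \cite[Proposition 2.2.4]{BCR98}}]\label{tarski}
Let $U\subseteq\R^c$ be defined by a first order formula in real polynomial equations and inequalities. Then $U$ is semialgebraic, that is, membership in $U$ is determined by the signs of finitely many nonzero polynomials.
\end{thm}

\subsection{Coordinates at a Point}\label{coords_sec}

Given $\bp\in\sphs$, extend each $\bp_i$ to an orthonormal basis of $\R^{n_i}$. In this basis we write
\[
\bx_i=(a_i,\bz_i),\qquad a_i=\langle\bp_i,\bx_i\rangle,\qquad \bz=(\bz_1,\dots,\bz_m).
\]
We use this notation whenever a point $\bp$ has been fixed. The sphere equations give
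\begin{equation}\label{basic}
\|\bz_i\|^2\equiv1-a_i^2,\qquad \|\bx_i\pm\bp_i\|^2\equiv2(1\pm a_i).
\end{equation}

\section{Certificates for Polynomials with Zeros}\label{sos_sec}

Throughout this section, $\bp$ is a point of $\sphs$ and $g$ is an arbitrary polynomial which is nonnegative on $\sphs$. We prove the following.

\begin{prop}\label{sos_prop}
For every $\eps>0$, we have $g+\eps\|\bz\|^2\in\Q$.
\end{prop}

The added term vanishes at the $2^m$ points $(\pm\bp_1,\dots,\pm\bp_m)$. We first treat the term $\|\bu\|^2$, where $\bu=\bx-\bp$, which vanishes at one point only. The starting point is a Taylor expansion.

\begin{lem}\label{taylor_lem}
If $g(\bp)=0$, then $g\equiv\sum_jh_j\ell_j^2$ for finitely many linear forms $\ell_j$ in $\bu$ and polynomials $h_j$ with $h_j(\bp)\geq0$.
\end{lem}

\begin{proof}
We have $\bu_i=(a_i-1,\bz_i)$, and \eqref{basic} gives
\[
a_i\equiv1-\tfrac12\|\bz_i\|^2-\tfrac18\|\bu_i\|^4.
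\]
Substitute this for each $a_i$ in $g$, and expand in $\bu$. We obtain $g\equiv P(\bz)+R(\bu)$, where $\deg P\leq2$, $P(0)=0$, and all terms of $R$ have degree at least three.

For any vector $\bv$ and small $\tau\in\R$, the point with $\bz=\tau\bv$ and $a_i=\sqrt{1-\tau^2\|\bv_i\|^2}$ lies on $\sphs$ and has $\bu=O(|\tau|)$. Hence $P(\tau\bv)\geq-O(|\tau|^3)$. So $P$ has no linear part and is a positive semidefinite quadratic form, that is, a sum of squares of linear forms.

Each term of $R$ can be written as $hu'u''$, where $u',u''$ are coordinates of $\bu$ and $h$ vanishes at $\bp$. It equals $\frac h4(u'+u'')^2-\frac h4(u'-u'')^2$, which has the required form.
\end{proof}

Away from $\bp$, the coefficients $h_j$ may be very negative. We therefore use the expansion only near $\bp$, and use the nonnegativity of $g$ elsewhere.

\begin{lem}\label{point_lem}
For every $\eps>0$, we have $g+\eps\|\bx-\bp\|^2\in\Q$.
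\end{lem}

\begin{proof}
If $g(\bp)>0$, then Theorem \ref{putinar} applies directly. Otherwise, write $g\equiv\sum_jh_j\ell_j^2$ as in Lemma \ref{taylor_lem}, and set $\rho=\|\bu\|^2/(4m)$, so that $0\leq\rho\leq1$ on $\sphs$. After scaling the $\ell_j$ down and the $h_j$ up, we may assume that the quadratic form $\rho-\sum_j\ell_j^2$ is positive semidefinite. For an integer $\nu\geq1$, let
\[
\varphi=(1-\rho)^\nu,\qquad\psi=\sum_{l=0}^{\nu-1}(1-\rho)^l.
\]
Then $\varphi+\psi\rho=1$, and therefore
\begin{equation}\label{key}
g+2\eps\rho\;\equiv\;\sum_j(\varphi h_j+\eps)\,\ell_j^2
\;+\;(\psi g+\eps)\,\rho
\;+\;\eps\Big(\rho-\sum_j\ell_j^2\Big).
\end{equation}
Clearly $\psi g+\eps>0$ on $\sphs$. For large $\nu$, we also have $\varphi h_j+\eps>0$ on $\sphs$ for all $j$. Indeed, where $h_j>-\eps$, this follows from $0\leq\varphi\leq1$. The rest of $\sphs$ is a compact set not containing $\bp$, so $\varphi\to0$ uniformly there as $\nu\to\infty$.

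By Theorem \ref{putinar}, these strictly positive factors belong to $\Q$. In \eqref{key} they multiply sums of squares, and the last term is a sum of squares. Thus $g+2\eps\rho\in\Q$, which proves the claim since $\eps>0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sos_prop}]
For $\sigma\in\{\pm1\}^m$, set
\[
\bp^\sigma=(\sigma_1\bp_1,\dots,\sigma_m\bp_m),\qquad
e_\sigma=\prod_{i=1}^m\frac{1+\sigma_ia_i}{2}.
\]
We have $\sum_\sigma e_\sigma=1$. By \eqref{basic}, each $e_\sigma$ belongs to $\Q$, and
\[
\sum_\sigma e_\sigma\big(g+\tfrac\eps2\|\bx-\bp^\sigma\|^2\big)
\equiv g+\frac\eps2\sum_{i=1}^m\sum_{\sigma_i=\pm1}(1+\sigma_ia_i)(1-\sigma_ia_i)
\equiv g+\eps\|\bz\|^2.
\]
The left hand side belongs to $\Q$, by Lemma \ref{point_lem} applied at each point $\bp^\sigma$.
\end{proof}

\section{Finite Convergence on the Product of Spheres}\label{main_sec}

To deduce Theorem \ref{main}, we check that a generic objective has the form \eqref{perturb}, that $1-w_{\bp}$ supplies the term $\|\bz\|^2$, and that this same term forces flat truncation.

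\begin{lem}\label{generic_lem}
A generic $f\in V$ equals $g-\delta w_{\bp}$ for some $g\in V$, some minimizer $\bp$ of $g$ on $\sphs$, and some $\delta>0$.
\end{lem}

\begin{proof}
Let $U\subseteq V$ be the set of polynomials of this form. It is dense, since every $g\in V$ has a minimizer and $\delta$ can be arbitrarily small. It is defined by a first order formula, so by Theorem \ref{tarski}, membership in $U$ is determined by the signs of finitely many nonzero polynomials on $V$. If their product does not vanish at $f$, then these signs are constant on a neighbourhood of $f$. This neighbourhood meets $U$, so $f\in U$.
\end{proof}

\begin{lem}\label{rankone_lem}
For every $\bp\in\sphs$, we have $2m(1-w_{\bp})-\|\bz\|^2\in\Q$.
\end{lem}

\begin{proof}
Write $w=w_{\bp}=\prod_ja_j^{d_j}$. For each $i\in[m]$, \eqref{basic} gives
\[
2(1-w)-\|\bz_i\|^2\equiv(1-w)^2+(a_i^2-w^2).
\]
Since $d_i\geq1$, we can pass from $a_i$ to $w$ by steps of the form $b\mapsto ba_j$. At each step $b^2-(ba_j)^2\equiv b^2\|\bz_j\|^2$, so $a_i^2-w^2\in\Q$ by telescoping. Now sum over $i$.
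\end{proof}

\begin{lem}\label{flat_lem}
Let $\bp\in\sphs$, $t>m$ and $k\geq2t$. If $L$ is feasible at order $k$ and $L(\|\bz\|^2)=0$, then $\rank M_{t-1}(L)=\rank M_t(L)$.
\end{lem}

\begin{proof}
For each coordinate $z$ of $\bz$ we have $L(z^2)=0$, so $L(zq)=0$ for all $q\in\R[\bx]_k$ by the Cauchy--Schwarz inequality. Thus the kernel $K\subseteq\R[\bx]_t$ of $M_t(L)$ contains all multiples of $z$ of degree at most $t$. The same is true for $s_i$, and hence for $1-a_i^2=s_i+\|\bz_i\|^2$.

A monomial of degree $t>m$ in $a_1,\dots,a_m,\bz$ is divisible by some $z$ or by some $a_i^2$. In the first case it lies in $K$, and in the second it is congruent modulo $K$ to a monomial of degree $t-2$. So $\R[\bx]_t=\R[\bx]_{t-1}+K$, and the two ranks agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $f=g-\delta w_{\bp}$ as in Lemma \ref{generic_lem}, and set $\eps=\delta/(4m)$. Since $w_{\bp}(\bp)=1$, we have
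\[
f-f(\bp)-\eps\|\bz\|^2
=\Big(g-g(\bp)+\eps\|\bz\|^2\Big)+2\eps\Big(2m(1-w_{\bp})-\|\bz\|^2\Big).
\]
The first bracket is in $\Q$ by Proposition \ref{sos_prop}, and the second by Lemma \ref{rankone_lem}. So for all sufficiently large $k$,
\begin{equation}\label{certificate}
f-f(\bp)-\eps\|\bz\|^2\in\Q_k.
\end{equation}
In particular $f-f(\bp)\in\Q_k$, and with \eqref{weak} we get
\[
f(\bp)\leq f^k_{\sos}\leq f^k_{\mom}\leq f_{\min}\leq f(\bp).
\]
The optimal values are attained by $\lambda=f(\bp)$ and by evaluation at $\bp$. This proves the first assertion.

Let $L$ be any optimizer of the moment relaxation at such an order $k$. Then $L(f)=f(\bp)$, so applying $L$ to \eqref{certificate} gives $L(\|\bz\|^2)\leq0$, and hence $L(\|\bz\|^2)=0$. By Lemma \ref{flat_lem}, flat truncation holds with $t=\max\{m+1,\lceil\deg(f)/2\rceil\}$ as soon as $k\geq2t$. This proves the second assertion.
\end{proof}

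\begin{rmk}
Section \ref{sos_sec} and Lemma \ref{flat_lem} do the work which \cite{HMS25} takes from \cite{HNY24}. The Morse theoretic part of \cite{HMS25} is replaced by Lemmas \ref{generic_lem} and \ref{rankone_lem} alone. Indeed, these give $f-f(\bp)\geq\frac{\delta}{2m}\|\bz\|^2$ on $\sphs$. So every minimizer has $\bz=0$, and is nondegenerate because $\bz$ is a local coordinate system there.
\end{rmk}

\section{Further Work}\label{further}

The index $t$ at which flat truncation occurs is explicit, but the order $k$ is not. It depends on the exponent $\nu$ and on the degrees in Theorem \ref{putinar} for the positive factors in \eqref{key}. It would be interesting to estimate these in terms of $\delta$ and the size of $g$, and to compare the outcome with the general bound of \cite{Hua26}.

We have not treated the extension to inequality constraints in \cite[Section 5]{HMS25}. When a constraint is active at $\bp$, the polynomial $P$ in Lemma \ref{taylor_lem} need not be a sum of squares, so that step would require an additional argument.

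\begin{thebibliography}{Schw05}

\bibitem[BCR98]{BCR98}
J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem[BDL09]{BDL09}
J.~Bolte, A.~Daniilidis, and A.~S.~Lewis, \emph{Generic identifiability and second-order sufficiency in tame convex optimization}, arXiv:0901.3117, 2009.

\bibitem[BSS12]{BSS12}
S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer, \emph{Pure states, nonnegative polynomials and sums of squares}, Comment. Math. Helv. \textbf{87} (2012), 113--140.

\bibitem[HMS25]{HMS25}
S.~Halaseh, V.~Magron, and M.~Skomra, \emph{Finite convergence of the moment-SOS hierarchy on the product of spheres}, arXiv:2512.11119, 2025.

\bibitem[HNY24]{HNY24}
L.~Huang, J.~Nie, and Y.-X.~Yuan, \emph{Finite convergence of moment-SOS relaxations with nonreal radical ideals}, SIAM J. Optim. \textbf{34} (2024), 3399--3428.

\bibitem[Hu21]{Hu21}
S.~Hu, \emph{Nondegeneracy of eigenvectors and singular vector tuples of tensors}, arXiv:2104.05900, 2021.

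\bibitem[Hua23]{Hua23}
L.~Huang, \emph{Optimality conditions for homogeneous polynomial optimization on the unit sphere}, Optim. Lett. \textbf{17} (2023), 1263--1270.

\bibitem[Hua26]{Hua26}
L.~Huang, \emph{Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy}, arXiv:2612.20930, 2026.

\bibitem[Las01]{Las01}
J.~B.~Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. \textbf{11} (2001), 796--817.

\bibitem[Mar06]{Mar06}
M.~Marshall, \emph{Representations of non-negative polynomials having finitely many zeros}, Ann. Fac. Sci. Toulouse Math. \textbf{15} (2006), 599--609.

\bibitem[Nie13]{Nie13}
J.~Nie, \emph{Certifying convergence of Lasserre's hierarchy via flat truncation}, Math. Program. \textbf{142} (2013), 485--510.

\bibitem[Nie14]{Nie14}
J.~Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program. \textbf{146} (2014), 97--121.

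\bibitem[NW14]{NW14}
J.~Nie and L.~Wang, \emph{Semidefinite relaxations for best rank-1 tensor approximations}, SIAM J. Matrix Anal. Appl. \textbf{35} (2014), 1155--1179.

\bibitem[Put93]{Put93}
M.~Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J. \textbf{42} (1993), 969--984.

\bibitem[Sch05]{Sch05}
C.~Scheiderer, \emph{Distinguished representations of non-negative polynomials}, J. Algebra \textbf{289} (2005), 558--573.

\bibitem[Schw05]{Schw05}
M.~Schweighofer, \emph{Optimization of polynomials on compact semialgebraic sets}, SIAM J. Optim. \textbf{15} (2005), 805--825.

\end{thebibliography}

\end{document}
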